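# A Sharp Width Window for Fast Learning Rate Transfer at Every Horizon in Sketched Linear Regression with Heavy Spectral Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a gradient descent (GD) learning rate tuned on a width-$n$ sketched linear model transfers *fast* to infinite width, however large the common horizon $T$ is. Existing guarantees for population GD in this model stop at $T\approx\sqrt n$.

Let $r$ be the effective rank of the data covariance, which may depend on $n$. Assume that the top eigenvalue is separated, that the target has weight on it and on arbitrarily small eigenvalues, and that a constant fraction of the variance lies beyond the first $2n$ eigendirections. For the Gaussian sketch, we prove that transfer is fast at every horizon **if and only if $r\ll n\ll r^2$**. No power law is required. In particular, widening a proxy can turn fast transfer into divergence.

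We also treat the diagonal trace-class power-law model of Bietti et al. [5]. Among i.i.d. symmetric sub-Gaussian sketches, exactly one transfers fast at every horizon there: the random sign sketch.

## 1. Introduction

The $\mu$-transfer strategy [20] selects a learning rate on a narrow proxy and reuses it on a wide model. Ghosh et al. [10] measure its quality by three gaps. Write $L_{n,T}(\eta)$ for the loss at width $n$ after $T$ steps, $\eta_{n,T}$ for its minimizer, and $L^*_{n,T}$ for its minimum.

- **Loss gap:** $a_{n,T}=|L^*_{n,T}-L^*_{\infty,T}|$.
- **Hyperparameter gap:** $b_{n,T}=|\eta_{n,T}-\eta_{\infty,T}|$.
- **Transfer gap:** $c_{n,T}=L_{\infty,T}(\eta_{n,T})-L^*_{\infty,T}$.

Transfer is *fast* if $c_{n,T}=o_p(a_{n,T})$. We call it *fast at every horizon* if this holds along every deterministic sequence $T=T_n\ge1$.

Bietti et al. [5] proved fast transfer in Gaussian sketched linear regression for fixed $T$. For trace-class power laws they also allowed $T^{\chi}\ll\sqrt n$, with an explicit exponent $\chi>3$. The extended version of their work [19] finds that, at horizons $T\asymp n^q$, the criterion holds only for $q<1/2$. Sakai and Imaizumi [17] reach $T=o(\sqrt n)$ in shallow linear networks. The scale $\sqrt n$ arises in the sketched model because the tuned learning rate approaches the proxy's stability edge, which fluctuates by $n^{-1/2}$. We determine conditions under which this restriction on $T$ disappears altogether.

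### 1.1. Our Contributions

Normalize the top eigenvalue of the covariance $\Sigma$ to one, and set $r=\operatorname{tr}\Sigma$. The top eigenvalue of the proxy then behaves as

$$1+\underbrace{O_p(n^{-1/2})}_{\text{centered fluctuation}}+\underbrace{\Theta_p(r/n)}_{\text{positive bias}} .$$

A proxy that is too flat selects a learning rate that may diverge at infinite width. A proxy that is too sharp selects a slightly conservative one. We show that this second error is negligible compared with the loss gap at all horizons, including those far beyond the range of perturbation theory.

**A window of widths.** Under the three spectral conditions in the abstract (Assumptions 1 and 2), Gaussian transfer is fast at every horizon exactly when $r\ll n\ll r^2$. Inside this window, one formula gives the order of the loss gap for all $T$ (Theorem 1). Below the window, transfer fails at $T=1$. Above it, transfer fails at long horizons (Theorem 2).

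**Horizon-free rates.** Take $\lambda_k=k^{-\alpha}$ and target energies $k^{-\beta}$ for $k\le d$, with $0<\alpha<1<\beta$ and $d\ge3n$. For $d\asymp n$, the window condition is $\alpha<1/2$ (Corollary 3). Inside the window, and for $\beta<1+\alpha$, we prove $c_{n,T}/a_{n,T}=O_p(r/n)$ at every horizon (Theorem 4). This ratio is attained at $T=1$.

**Sign sketches.** In the data model of [5], replacing the Gaussian entries by random signs removes the centered fluctuation of the edge and makes transfer fast at every horizon. No other symmetric sub-Gaussian law does so (Theorem 5).

**Implications.** The horizon restriction can be removed without changing the optimizer or the tuning rule. A proxy can also be too wide: on the same data, a narrow proxy may transfer fast while a wider one selects a divergent learning rate.

## 2. Problem Setting

Let $\Sigma=\operatorname{diag}(\lambda_k)$ on $\ell^2(\mathbb N)$, with $1=\lambda_1\ge\lambda_2\ge\dots\ge0$ and $r=\operatorname{tr}\Sigma<\infty$. Let $b=(b_k)\in\ell^2$ be the target in whitened coordinates. **Both $\Sigma$ and $b$ may depend on $n$.** The infinite-width model uses the same data as the proxy.

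The sketch $W$ has rows $w_k=n^{-1/2}(g_{k1},\dots,g_{kn})$. The $g_{ki}$ are i.i.d. copies of a fixed symmetric sub-Gaussian variable $g$ of variance one. The *Gaussian sketch* has $g\sim N(0,1)$, and the *sign sketch* has $g=\pm1$. Put $Z=\Sigma^{1/2}W$ and $A_n=ZZ^*$. GD on $\frac12\|Z\theta-b\|^2$ from $\theta=0$ gives [5, Lemma 6]

$$L_{n,T}(\eta)=\tfrac12\langle b,(I-\eta A_n)^{2T}b\rangle,\qquad L_{\infty,T}(\eta)=\tfrac12\langle b,(I-\eta\Sigma)^{2T}b\rangle .$$

Both functions are convex. We minimize over $\eta\ge0$, taking the smallest minimizer in case of ties. Throughout,

$$\tau=r/n,\qquad \gamma=1/T .$$

**Assumption 1 (Top mode and slow modes)** *For a constant $c_0\in(0,1/2]$, we have $\lambda_2\le1-c_0$ and $c_0\le b_1^2\le\|b\|^2\le1/c_0$. Moreover, for every $\epsilon>0$,*

$$\liminf_{n\to\infty}\sum_{k:\lambda_k\le\epsilon}\lambda_kb_k^2>0 .$$

## 3. Transfer under Heavy Spectral Tails

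**Assumption 2 (Heavy tail)** $\sum_{k>2n}\lambda_k\ge c_0\,r$.

Both assumptions hold in the following examples, where $\rho=(\beta-1)/\alpha$.

- **Example 1.** $\lambda_k=k^{-\alpha}$ and $b_k^2=k^{-\beta}$ for $k\le d$, and both vanish for $k>d$. Here $0<\alpha<1<\beta$ and $d\ge3n$, so $r\asymp d^{1-\alpha}$.
- **Example 2.** Start from the infinite power law of [5], with $\alpha,\beta>1$. Append $D\ge3n$ coordinates of variance $\sigma^2\in[1/D,1/2]$ on which the target vanishes. Then $r\asymp D\sigma^2$, and $L_{\infty,T}$ is exactly the loss studied in [5].

For $0<s\le1$, define

$$B(s):=\sum_k b_k^2\,\frac{\lambda_k}{\lambda_k+s}\cdot\frac{\tau}{\lambda_k+s+\tau}. \tag{1}$$

**Theorem 1 (Width window)** *Consider the Gaussian sketch under Assumptions 1 and 2. Transfer is fast at every horizon if and only if*

$$r/n\to0\qquad\text{and}\qquad n/r^2\to0. \tag{2}$$

*Under (2), for every sequence $T=T_n$, we have $\mathbb P(L^*_{n,T}>L^*_{\infty,T})\to1$ and $a_{n,T}=\Theta_p(B(1/T))$.*

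Wen et al. [19] point out that, for fixed data and horizon, the loss gap is a centered fluctuation, so width brings no reliable gain. Inside the window, the gap is positive even at $T=1$.

Necessity follows from two lower bounds that do not use Assumption 2.

**Theorem 2 (Failure outside the window)** *Let Assumption 1 hold.*

*(i) For the Gaussian sketch with $r\gg\sqrt n$, we have $c_{n,1}/a_{n,1}=\Theta_p(\min\{1,r/n\})$.*

*(ii) Let $\operatorname{Var}(g^2)>0$ and $r=O(\sqrt n)$. Suppose that, for some constant $C_0$, the number of indices $k>n$ with $\lambda_kb_k^2\ge n^{-C_0}$ tends to infinity. Then every sequence $T\gg\sqrt n\log n$ satisfies*

$$\liminf_n\mathbb P(c_{n,T}\ge n)>0,\qquad\text{whereas}\qquad a_{n,T}\le\|b\|^2/2 .$$

*The lower limit is at least $1/2$ if $r=o(\sqrt n)$.*

*(iii) For the Gaussian sketch with $r=O(\sqrt n)$ and $\lambda_n>0$, the conclusions of (ii) hold for some sequence $T_n$, with no further condition on $b$.*

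For Gaussian sketches of trace-class power laws, failure at long horizons is known [19]. Parts (ii) and (iii) show that it persists up to the boundary of (2).

**Corollary 3 (Capacity threshold)** *In Example 1 with the Gaussian sketch and $d\asymp n$, transfer is fast at every horizon if and only if $\alpha<1/2$.*

This is Theorem 1 with $r\asymp n^{1-\alpha}$.

**A wider proxy can be worse.** Take Example 1 with $\alpha=3/4$ and $T=d$, so that $r\asymp d^{1/4}$. A Gaussian proxy of width $\lfloor d^{1/3}\rfloor$ transfers fast. A Gaussian proxy of width $\lfloor d^{2/3}\rfloor$ gives a diverging transferred loss with probability at least $1/2-o(1)$.

**Theorem 4 (Horizon-free rates)** *In Example 1 with the Gaussian sketch, assume $\rho<1$ and (2). For every sequence $T=T_n$,*

$$a_{n,T}=\Theta_p\big(\tau(\tau+1/T)^{\rho-1}\big),\qquad b_{n,T}=O_p(\tau),\qquad c_{n,T}/a_{n,T}=O_p(\tau).$$

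By Theorem 2(i), no smaller bound on the last ratio holds at every horizon.

## 4. Transfer under Trace-Class Power Laws

We return to the fixed data distribution of [5]. Its effective rank is bounded, so the bias of the edge is only $O_p(1/n)$. This bias can still decide the sign of the error, provided that the centered term vanishes.

**Theorem 5 (Sign sketches)** *Let $\lambda_k=k^{-\alpha}$ and $b_k^2=k^{-\beta}$ for all $k\ge1$, where $\alpha,\beta>1$. Among the sketches of Section 2, transfer is fast at every horizon if and only if $g=\pm1$.*

**Remark 6** *Theorem 5 uses that $\Sigma$ is diagonal in the coordinates of the sketch. The Gaussian results are rotation invariant. All our results concern the gap criterion of [5, 10] at a common horizon; we make no claim about the compute-budget definition in [19]. Appendix H discusses the search interval $[1,2]$ used in [5], finite target widths, and the relative loss.*

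## Appendix A. Additional related works

Sketched power-law regression is a standard model of scaling laws [6, 9, 16], and [16] includes non-summable spectra such as Example 1. Noci et al. [15] relate transfer empirically to the consistency of sharpness across widths. In our results, the sign of the sharpness error is decisive.

Several ingredients come from earlier work. The upward bias of a spiked sample eigenvalue is classical [2]. That a long spectral tail acts as a ridge penalty underlies [3, 13, 18], and our use of sign symmetry with leave-one-coordinate-out identities follows that literature. The quantity (1) is the change in a resolvent under such a ridge shift, as in [9]. Sign vectors are a known way to remove diagonal variance [1, 11]. Splitting the loss into its top mode and the remaining modes is from [5], and [19] uses a resolvent expansion for Gaussian sketches, as we do for signs in Lemma 16.

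## Appendix B. Notations and basic bounds

Assumption 1 is in force throughout. We write $A=A_n$, $\eta_n=\eta_{n,T}$ and $\eta_\infty=\eta_{\infty,T}$, and drop $T$ from the losses. "Whp" means with probability tending to one. Constants $c,C>0$ do not depend on $n$, and inequalities are asserted for large $n$. It suffices to prove each stochastic order along a further subsequence of any given subsequence. We may therefore assume that $T$ is constant or tends to infinity, and split other regimes in the same way.

Let $\nu_n(h)=\langle b,h(A)b\rangle$ and $\nu(h)=\langle b,h(\Sigma)b\rangle$, viewed also as measures. Put

$$K=Z^*Z=\sum_k\lambda_kw_kw_k^\top,\qquad K_{-k}=K-\lambda_kw_kw_k^\top .$$

The operators $A$ and $K$ have the same nonzero eigenvalues. Let $\mu=\|A\|$, and let $\omega=\nu_n(\{\mu\})$. Divided differences are written $h[x,y]$, with $h[x,x]=h'(x)$, and

$$D_h(x,\lambda):=h(x)-h(\lambda)-h'(\lambda)(x-\lambda)=\int_\lambda^x(x-y)h''(y)\,dy .$$

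### B.1. Sample-covariance estimates

**Lemma 7 (Relative concentration)** *For $s>0$, let $N(s)=\operatorname{tr}\Sigma(\Sigma+s)^{-1}$ and $X_s=(\Sigma+s)^{-1/2}(A-\Sigma)(\Sigma+s)^{-1/2}$. If $t\ge1$ and $N(s)+t\le n$, then with probability at least $1-e^{-t}$,*

$$\|X_s\|\le C\sqrt{(N(s)+t)/n}.$$

*In particular, $\|A-\Sigma\|=O_p(\sqrt\tau)$ when $\tau\to0$.*

**Proof** By [14, Theorem 9], the sample covariance of $n$ i.i.d. centered sub-Gaussian vectors with trace-class covariance $\Gamma$ is within $C\|\Gamma\|\max(\sqrt\delta,\delta)$ of $\Gamma$, with probability at least $1-e^{-t}$. Here $\delta=(\operatorname{tr}\Gamma/\|\Gamma\|+t)/n$. Apply this with $\Gamma=\Sigma(\Sigma+s)^{-1}$. For the last claim, take $s=1$. ∎

**Lemma 8 (Top eigenvalue)** *Let $\tau\to0$ and $\Xi=\sum_{k\ge2}A_{k1}^2$. On the event $\mathcal A=\{\|A-\Sigma\|\le c_0/4\}$, which holds whp,*

$$A_{11}+\Xi/2\le\mu\le A_{11}+2\Xi/c_0,\qquad|\omega-b_1^2|\le C\|A-\Sigma\|. \tag{3}$$

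*Also $\mathbb E[\Xi\mid w_1]\le A_{11}\tau$. For the sign sketch, $1\le\mu\le1+O_p(\tau)$. For the Gaussian sketch under (2), $\tau/4\le\mu-1\le C\tau$ whp.*

**Proof** Let $A'$ be $A$ without its first row and column, and let $v=(A_{k1})_{k\ge2}$. On $\mathcal A$, the spectrum of $\mu-A'$ lies in $[c_0/2,2]$. The Schur complement identity

$$\mu=A_{11}+\langle v,(\mu-A')^{-1}v\rangle$$

gives the first bound. The second is the Davis–Kahan inequality.

Since $A_{k1}=\sqrt{\lambda_k}\langle w_k,w_1\rangle$ and $A_{11}=\|w_1\|^2$, we have $\mathbb E[\Xi\mid w_1]=A_{11}(r-1)/n$. For signs, $A_{11}=1$. For Gaussians, $\Xi=(A_{11}/n)\sum_{k\ge2}\lambda_k\xi_k^2$ with independent standard normal $\xi_k$. The sum has mean $r-1$ and variance at most $2r$. Under (2), it follows that $\Xi=\tau(1+o_p(1))$, while $A_{11}-1=O_p(n^{-1/2})=o_p(\tau)$. ∎

### B.2. The optimizers approach the edge

**Lemma 9 (Localization)** *If $\tau\to0$ and $T\to\infty$, then $\eta_\infty\to2$ and $\eta_n\to2$ in probability.*

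**Proof** Comparing with $\eta=0$ gives $\omega(\eta_n\mu-1)^{2T}\le\|b\|^2$. Hence $\eta_n\le2+o_p(1)$.

Fix $\epsilon\in(0,1/2)$ and a continuous $\phi$ with $x\mathbf 1_{[0,\epsilon/16]}\le\phi(x)\le x\mathbf 1_{[0,\epsilon/8]}$. Polynomial approximation gives $\|\phi(A)-\phi(\Sigma)\|=o_p(1)$. By Assumption 1, $\nu_n(\phi)\ge c_\epsilon>0$ whp. At $\eta=2-\epsilon$ we therefore have, whp,

$$-\frac{L_n'(\eta)}T=\int x(1-\eta x)^{2T-1}d\nu_n\ge c_\epsilon(1-\epsilon/4)^{2T-1}-C(1-\epsilon/2)^{2T-1}>0 .$$

Convexity yields $\eta_n>2-\epsilon$. The same argument applies to $\nu$. ∎

## Appendix C. Comparing the two optimizers

### C.1. Growing horizons

Let $T\to\infty$ and $\tau\to0$. Set $\theta=1-c_0/2$ and $\mathcal I=[3/2,\,2+c_0/2]$, so that $\eta\theta\le2-c_0/2$ on $\mathcal I$. Fix a smooth $\psi$ with values in $[0,1]$, equal to one on $[0,1-3c_0/4]$ and zero on $[\theta,\infty)$. Define

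$$f_\eta(x)=(1-\eta x)^{2T}\psi(x).$$

Since $|1-\eta x|\le e^{-cx}$ on $[0,\theta]$, differentiation gives

$$|\partial_x^i\partial_\eta^jf_\eta(x)|\le CT^ie^{-cTx},\qquad 0\le i,j\le2,\quad\eta\in\mathcal I. \tag{4}$$

Put $R_n(\eta)=\nu_n(f_\eta)$, $R(\eta)=\nu(f_\eta)$ and $F(\eta)=b_1^2(\eta-1)^{2T}$. On $\mathcal A$,

$$2L_n(\eta)=\frac{\omega}{b_1^2}F(\mu\eta)+R_n(\eta),\qquad\ell(\eta):=2L_\infty(\eta)=F(\eta)+R(\eta).$$

On $\mathcal I$ we have $F\le\gamma F'$ and

$$P:=\sup_{\mathcal I}\big(|R'|+|R''|\big)\le C\sum_kb_k^2\,T\lambda_ke^{-cT\lambda_k}. \tag{5}$$

For $u>1$ and $\alpha>0$, comparison with an integral gives

$$\sum_kk^{-u}e^{-cTk^{-\alpha}}\asymp T^{-(u-1)/\alpha}. \tag{6}$$

Thus $P\le C\gamma^\rho$ in all our power-law models.

Let $\tilde\eta=\mu\eta_n$. By Lemma 9, $\eta_n$, $\tilde\eta$ and $\eta_\infty$ lie in $\mathcal I$ whp, and stationarity reads

$$\frac{\omega\mu}{b_1^2}F'(\tilde\eta)=-R_n'(\eta_n),\qquad F'(\eta_\infty)=-R'(\eta_\infty). \tag{7}$$

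If $\mu\ge1$, then $F(\eta_n)\le F(\tilde\eta)$. This is where a sharper proxy helps. It gives $\ell(\eta_n)\le\ell(\tilde\eta)+3P(\mu-1)$, so by convexity of $\ell$,

$$2c_{n,T}\le|\ell'(\tilde\eta)|\,|\tilde\eta-\eta_\infty|+3P(\mu-1). \tag{8}$$

Together with (7), it also gives

$$2c_{n,T}\le F(\tilde\eta)+Pb_{n,T}\le C\gamma|R_n'(\eta_n)|+Pb_{n,T}. \tag{9}$$

**Proposition 10 (Comparison at the edge)** *Let $T\to\infty$ and $\tau\to0$. Suppose that $\mu\ge1$ whp and that, for a deterministic $U=U_n>0$,*

$$\sup_{\mathcal I}|R_n'-R'|=O_p(U),\qquad(\mu-1)P=o_p(U),\qquad|\omega-b_1^2|P=O_p(U).$$

*Then $c_{n,T}=o_p(U)$ and $2(L_n^*-L_\infty^*)=R_n(2)-R(2)+o_p(U)$.*

**Proof** The hypotheses give $R_n'(\eta_n)=R'(\tilde\eta)+O_p(U)$ and $|b_1^2/(\omega\mu)-1|P=O_p(U)$. Hence (7) implies $\ell'(\tilde\eta)=O_p(U)$. Since $\tilde\eta-\eta_\infty=o_p(1)$, the first claim follows from (8). Convexity also gives $\ell(\tilde\eta)=2L^*_\infty+o_p(U)$.

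Next, $F(\tilde\eta)\le\gamma F'(\tilde\eta)=O_p(\gamma(P+U))$, so $(\omega/b_1^2-1)F(\tilde\eta)=O_p(\gamma U)$. Since $\eta_n\to2$,

$$R_n(\eta_n)=R(\tilde\eta)+R_n(2)-R(2)+o_p(U).$$

Adding the two parts of $2L_n(\eta_n)$ proves the second claim. ∎

### C.2. Fixed horizons

**Lemma 11 (Comparison at a fixed horizon)** *Fix $T$ and let $\mathcal J=[1/2,\,2+1/c_0]$. Suppose that $\sup_{\mathcal J}|L_n'-L_\infty'|=O_p(\delta)$ with $\delta\to0$. Then $b_{n,T}=O_p(\delta)$, $c_{n,T}=O_p(\delta^2)$, and $L_n^*=L_n(\eta_\infty)+O_p(\delta^2)$.*

**Proof** The loss $L_\infty$ decreases on $[0,1]$, and $b_1^2(\eta_\infty-1)^{2T}\le\|b\|^2$. Thus $\eta_\infty\in[1,1+1/c_0]$. For small fixed $\epsilon$, Assumption 1 and Cauchy–Schwarz give $\sum_{\lambda_k\le\epsilon}\lambda_k^2b_k^2\ge c$. Consequently $L_\infty''\asymp1$ on $\mathcal J$. So $L_n'$ changes sign within $O_p(\delta)$ of $\eta_\infty$, which gives the first two claims. Finally, convexity gives $0\le L_n(\eta_\infty)-L_n^*\le|L_n'(\eta_\infty)|\,b_{n,T}$. ∎

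## Appendix D. Bias and fluctuations of the Gaussian sketch

In this appendix and the next, the sketch is Gaussian, and Assumption 2 and (2) hold. For $0<s\le1$, define the test class

$$\mathcal F_s=\Big\{h\in C^2[0,\infty):\ |h^{(i)}(x)|\le\frac{s}{(x+s)^{i+1}},\ i=0,1,2\Big\}.$$

All constants below are uniform in $s$. The term $k=1$ of (1) shows that

$$B(s)\ge c\tau\gg n^{-1/2}. \tag{10}$$

**Lemma 12 (Implicit ridge)** *There is $c_1>0$ such that, for each $k$, $K_{-k}\succeq c_1\tau I$ with probability at least $1-Ce^{-cn}$. The same probability bound holds for*

$$\mathcal G=\{K\succeq c_1\tau I,\ \ \Sigma\preceq2A+C\tau I\}.$$

**Proof** Let $\epsilon>0$ be a small constant. If $\lambda_{2n}\ge\epsilon\tau$, keep $2n-1$ of the first $2n$ rows, omitting row $k$. A standard Gaussian $(2n-1)\times n$ matrix has least singular value at least $\sqrt{2n-1}-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ [8, Theorem II.13]. Take $t=\sqrt n/5$.

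If $\lambda_{2n}<\epsilon\tau$, let $K'$ be the sum over $j>2n$, $j\ne k$. Its weights are at most $\epsilon r/n$, and their sum $r'$ is at least $c_0r/2$. For a fixed unit vector $v$, the variable $n\langle v,K'v\rangle$ is a sum of independent $\chi^2_1$ variables with these weights. By Bernstein's inequality, it differs from $r'$ by more than $r'/4$ with probability at most $2e^{-cn/\epsilon}$. For small $\epsilon$, a union bound over a $1/4$-net of size $9^n$ gives $\|K'-(r'/n)I\|\le r'/(2n)$ with the required probability.

Finally, apply Lemma 7 with $s=M\tau$ and $t=n/M$, for a large constant $M$. Since $N(s)\le n/M$, we obtain $\|X_s\|\le1/2$. This implies $\Sigma\preceq2A+M\tau I$. ∎

**Lemma 13 (Two-sided bias)** *Let $h\in\mathcal F_s$. Then $|\mathbb E\nu_n(h)-\nu(h)|\le CB(s)$. If also $h$ is convex and $h''\ge\kappa_0s^{-2}$ on $[0,\kappa_0s]$ for a constant $\kappa_0>0$, then*

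$$\mathbb E\nu_n(h)-\nu(h)\ge cB(s).$$

**Proof** Let $\pi_k$ be the expected spectral measure of $A$ at the $k$th basis vector. It is a probability measure with mean $\lambda_k$. Flipping the sign of a row preserves the law of the sketch, so $\mathbb Eh(A)$ is diagonal. Therefore

$$\mathbb E\nu_n(h)-\nu(h)=\sum_kb_k^2\int D_h(x,\lambda_k)\,\pi_k(dx).$$

We compare each integral with

$$B_k=\frac{\lambda}{\lambda+s}\cdot\frac{\tau}{\lambda+s+\tau},\qquad\lambda=\lambda_k,$$

and may assume $\lambda>0$.

*Upper bound.* Let $h_s(x)=s/(x+s)$. Since $|h''|\le h_s''$, we have $|D_h|\le D_{h_s}$. The Sherman–Morrison formula gives

$$h_s(A)_{kk}=\frac1{1+\lambda\,w_k^\top(K_{-k}+s)^{-1}w_k}. \tag{11}$$

Write $\chi=\|w_k\|^2$ and $y=w_k^\top K_{-k}w_k/\chi$. These variables are independent, with $\mathbb Ey\le\tau$ and $\mathbb E\chi^{-1}=n/(n-2)$. By Jensen's inequality, the quadratic form in (11) is at least $\chi/(y+s)$. So (11) is at most $\zeta/(\zeta+\lambda)$, where $\zeta=(y+s)/\chi$.

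This function of $\zeta$ is concave and increasing, and $\mathbb E\zeta\le\kappa:=(\tau+s)n/(n-2)$. Because $\tau\ge1/n$, we have $\tau\le\kappa-s\le6\tau$. Hence

$$\int D_{h_s}(x,\lambda)\,d\pi_k\le\frac\kappa{\kappa+\lambda}-\frac s{s+\lambda}\le6B_k .$$

*Lower bound.* Now $D_h\ge0$. Put $y_0=\min(c_1\tau,\kappa_0s)$, and first suppose $\lambda\ge y_0/4$. Letting $s\downarrow0$ in (11) and using Lemma 12 gives $\pi_k(\{0\})\ge c\tau/(\lambda+\tau)$. Also

$$D_h(0,\lambda)=\int_0^\lambda yh''(y)\,dy\ge\frac{c\lambda^2}{(\lambda+s)^2}.$$

The product of these two bounds is at least $cB_k\cdot\lambda/(\lambda+\min(\tau,s))\ge c'B_k$.

Next suppose $\lambda<y_0/4$. For $x\ge c_1\tau$,

$$D_h(x,\lambda)\ge\int_{y_0/4}^{y_0/2}(x-y)h''(y)\,dy\ge cxy_0/s^2 .$$

On $\mathcal G$, every nonzero eigenvalue of $A$ is at least $c_1\tau$. Thus $\int_{x\ge c_1\tau}x\,d\pi_k\ge\mathbb E[A_{kk}\mathbf 1_{\mathcal G}]\ge\lambda/2$. The integral of $D_h$ is therefore at least $c\lambda\min(\tau,s)/s^2\ge cB_k$. ∎

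**Lemma 14 (Horizon-free fluctuations)** *For $h\in\mathcal F_s$,*

$$\mathbb E\big[|\nu_n(h)-\mathbb E\nu_n(h)|\,\mathbf 1_{\mathcal G}\big]\le Cn^{-1/2}.$$

**Proof** Choose a smooth $\phi$ with values in $[0,1]$, equal to zero on $[0,1/2]$ and one on $[1,\infty)$. Set

$$\tilde h(x)=h(0)+(h(x)-h(0))\,\phi\big(x/(c_1\tau)\big).$$

Then $\tilde h(A)=h(A)$ on $\mathcal G$. Both functions are bounded by one, so it suffices to prove $\operatorname{Var}\nu_n(\tilde h)\le C/n$.

We have $|\tilde h'(x)|\le C/(x+\tau)$, and hence

$$|\tilde h[x,y]|\le\frac C{\max(x,y)+\tau}. \tag{12}$$

Indeed, for $x\ge y$, use the derivative bound if $x+\tau\le2(y+\tau)$, and boundedness otherwise.

Let $\mu_i$ be the distinct eigenvalues of $A$, including zero, and let $u_i$ be the corresponding projections of $b$. Put $M=\sum_{i,j}\tilde h[\mu_i,\mu_j]\,u_i\otimes u_j$. Varying one entry $g_{ki}$ moves $A$ within a fixed finite-dimensional space. The Daleckii–Krein formula [4, Theorem V.3.3] thus gives $d\nu_n(\tilde h)=\operatorname{tr}(M\,dA)$.

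The gradient with respect to the entries is $2n^{-1/2}\Sigma^{1/2}MZ$. Its squared norm is $(4/n)\operatorname{tr}(\Sigma MAM)$. On $\mathcal G$, (12) yields

$$\operatorname{tr}(\Sigma MAM)\le\sum_{i,j}\|u_i\|^2\|u_j\|^2(2\mu_i+C\tau)\,\mu_j\,\tilde h[\mu_i,\mu_j]^2\le C .$$

Off $\mathcal G$, use $\Sigma\preceq I$ to bound the trace by $C/\tau\le Cn$. The Gaussian Poincaré inequality [7], which tensorizes over countably many coordinates, gives a variance of at most $C/n+Ce^{-cn}$. ∎

Combining Lemmas 13 and 14 with (10), we obtain

$$\mathbb E\big[|\nu_n(h)-\nu(h)|\,\mathbf 1_{\mathcal G}\big]\le CB(s),\qquad h\in\mathcal F_s. \tag{13}$$

For the convex functions in Lemma 13, we obtain $cB(s)\le\nu_n(h)-\nu(h)\le CB(s)$ whp. To make bounds uniform in $\eta$ on an interval $\mathcal I$, we use

$$\sup_{\mathcal I}|\Delta'|\le|\mathcal I|^{-1}\int_{\mathcal I}|\Delta'|+\int_{\mathcal I}|\Delta''|. \tag{14}$$

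## Appendix E. Fast transfer inside the window

### E.1. Proof of Theorem 1: sufficiency

*Growing horizon.* We apply Proposition 10 with $U=B(\gamma)$. By (4), $\partial_\eta f_\eta$ and $\partial_\eta^2f_\eta$ belong to $C\mathcal F_\gamma$. Thus (13) and (14) give $\sup_{\mathcal I}|R_n'-R'|=O_p(U)$.

Lemma 8 gives $1\le\mu\le1+C\tau$ whp. On $\mathcal A$ we have $\omega-b_1^2=\nu(\psi)-\nu_n(\psi)$, which is $O_p(\tau)$ by (13) with $s=1$. By (5) and the inequality $\frac\gamma{\lambda+\gamma}\le\frac{\gamma+\tau}{\lambda+\gamma+\tau}$,

$$\tau P\le C\sum_kb_k^2\frac{\tau\gamma\lambda_k}{(\lambda_k+\gamma)^2}\le C(\gamma+\tau)U=o(U). \tag{15}$$

So the proposition applies.

It remains to estimate $R_n(2)-R(2)$. Write

$$f_2(x)=(1-2x)_+^{2T}+(2x-1)_+^{2T}\psi(x).$$

A constant multiple of the first term satisfies all hypotheses of Lemma 13 with $s=\gamma$. The second term belongs to $Ce^{-cT}\mathcal F_\gamma$ and contributes $o_p(U)$. Hence $cU\le R_n(2)-R(2)\le CU$ whp. It follows that $L_n^*-L_\infty^*$ is positive and of order $U$ whp, while $c_{n,T}=o_p(U)$.

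*Fixed horizon.* Here $B(\gamma)\asymp B(1)\asymp\tau$. Fix a smooth $\phi\ge0$, equal to one on $[0,2]$ and zero on $[3,\infty)$. Multiplying the $\eta$-derivatives of $(1-\eta x)^{2T}$ by $\phi$ puts them in $C\mathcal F_1$. Since $\|A\|\le2$ whp, (13) and (14) verify Lemma 11 with $\delta=\tau$.

Let $p(x)=(1-\eta_\infty x)^{2T}$. Define $h$ by $h''=p''\phi$ and $h=0$ on $[3,\infty)$. A constant multiple of $h$ satisfies all hypotheses of Lemma 13 with $s=1$. The difference $p-h$ is affine on $[0,2]$ with bounded slope, and $\langle b,(A-\Sigma)b\rangle=O_p(n^{-1/2})=o_p(\tau)$. Thus $\nu_n(p)-\nu(p)\in[c\tau,C\tau]$ whp. Lemma 11 completes the proof. ∎

### E.2. Proof of Theorem 4

In Example 1, $\lambda_d\le r/d\le\tau/3$. Summing powers therefore gives

$$B(s)\asymp\tau(\tau+s)^{\rho-1},\qquad\nu([2x,3x])\ge cx^\rho\quad(\tau\le x\le c). \tag{16}$$

For the upper bound on $B$, use $B(s)\le\tau\sum_k b_k^2/(\lambda_k+s+\tau)$ and $\rho<1$. For the lower bound, keep the modes with $\lambda_k\ge\min(1,s+\tau)$. This proves the claim about $a_{n,T}$. Fixed horizons are covered by Lemma 11, so let $T\to\infty$.

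Put $Q_n=-R_n'(\eta_n)$ and $Q=-R'(\eta_\infty)$. Dividing the two identities in (7) and taking logarithms gives

$$|\tilde\eta-\eta_\infty|+b_{n,T}\le C\gamma\,|\log(Q_n/Q)|+O_p(\tau). \tag{17}$$

In the support of $\psi$, eigenvalues above $1/\eta$ contribute only $O(e^{-cT})$ to the slope. Hence, for $\nu'\in\{\nu,\nu_n\}$, $\eta\in\mathcal I$ and small $x$,

$$-\partial_\eta\nu'(f_\eta)\ge Txe^{-CTx}\,\nu'([x,4x])-Ce^{-cT}. \tag{18}$$

*Case $T\tau\to0$.* Taking $x=\gamma$ in (18) gives $Q\ge c\gamma^\rho\ge cP$. Also $B(\gamma)\asymp T\tau\gamma^\rho$. Therefore

$$Q_n/Q=1+O_p(T\tau)+O(b_{n,T}),$$

and (17) yields $b_{n,T}=O_p(\tau)=o_p(\gamma)$. Between $\eta_n$ and $\eta_\infty$ we then have $\ell''\le CTF'(\eta_\infty)+P\le CT\gamma^\rho$ whp. Thus $c_{n,T}=O_p(T\gamma^\rho\tau^2)=O_p(\tau B(\gamma))$.

*Case $T\tau\ge c$.* Choose a smooth bump $\mathbf 1_{[2,3]}\le\phi\le\mathbf 1_{[1,4]}$, and let $x=M\tau$. Then $\phi(\cdot/x)\in C\mathcal F_x$ and $B(x)\le Cx^\rho/M$. For a large constant $M$, Lemmas 13 and 14 with (16) show that both $\nu$ and $\nu_n$ give mass at least $c\tau^\rho$ to $[x,4x]$, whp.

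By (18), $Q$ and $Q_n$ are at least $\tau^\rho e^{-CT\tau}$ whp. Both are also $O_p(P+B(\gamma))=O_p(\tau^\rho)$. Hence $|\log(Q_n/Q)|=O_p(T\tau)$, and the left side of (17) is $O_p(\tau)$. Finally, (8), (15) and the bound $\ell'(\tilde\eta)=O_p(B(\gamma))$ give $c_{n,T}=O_p(\tau B(\gamma))$. ∎

## Appendix F. Lower bounds outside the window

### F.1. Proof of Theorem 2(i)

Let $m_j=\langle b,\Sigma^jb\rangle$ and $\hat m_j=\langle b,A^jb\rangle$. Note that $c_0\le m_2\le m_1\le1/c_0$. Regressing each Gaussian column of $Z$ on its inner product with $b$ gives

$$\hat m_1=\chi m_1,\qquad Ab=\chi\Sigma b+\sqrt{m_1\chi/n}\;z .$$

Here $n\chi\sim\chi_n^2$, and $z$ is an independent centered Gaussian vector with covariance $\Sigma-\Sigma b\otimes\Sigma b/m_1$. Since $\|z\|^2=r+O_p(\sqrt r)$,

$$\hat m_2=(m_2+\tau m_1)\big(1+O_p(n^{-1/2})\big).$$

At $T=1$, we have $\eta_n=\hat m_1/\hat m_2$ and $2L_n^*=\|b\|^2-\hat m_1^2/\hat m_2$. With $\vartheta=\tau m_1/(m_2+\tau m_1)$, this gives

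$$2a_{n,1}=\frac{m_1^2}{m_2}\big|\vartheta+O_p(n^{-1/2})\big|,\qquad2c_{n,1}=\frac{m_1^2}{m_2}\big(\vartheta+O_p(n^{-1/2})\big)^2 .$$

The claim follows because $\vartheta\asymp\min(1,\tau)\gg n^{-1/2}$. ∎

### F.2. Proof of Theorem 2(ii) and (iii)

We first show that the proxy has slow modes carrying some of the target.

**Lemma 15 (Slow modes of the proxy)** *Under the hypotheses of (ii) or (iii), there are numbers $s_n\in(0,1)$ and events $\mathcal N_n$ of vanishing probability with the following property. For every $\epsilon>0$, all large constants $M$ and all large $n$, on $\{\|w_1\|\le1\}$,*

$$\mathbb P\Big(\mathcal N_n^c\cap\Big\{\int_{[0,M\tau]}x\,d\nu_n<s_n\Big\}\,\Big|\,w_1\Big)\le\epsilon .$$

*In case (ii), one can take $s_n=n^{-C_0}/4$.*

**Proof** Let $\Pi$ be the spectral projection of $K$ on $[0,M\tau]$, and let $u=Z^*b=\sum_k\sqrt{\lambda_k}b_kw_k$. The integral equals $\|\Pi u\|^2$.

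*Case (ii).* Fix $m$, and choose $m$ indices $k>n$ with $\lambda_kb_k^2\ge n^{-C_0}$. Each satisfies $\lambda_k\le r/k\le\tau$, so $\mathbb E[w_k^\top Kw_k\mid w_1]\le C\tau$. With conditional probability at least $1-Cm/M-o(1)$, all $m$ indices therefore satisfy

$$\|\Pi w_k\|^2\ge\|w_k\|^2-\frac{w_k^\top Kw_k}{M\tau}\ge\frac14 .$$

Multiply these rows by independent signs. This preserves their law and leaves $K$ and the last event unchanged. Kleitman's theorem [12] states that, for $m$ Euclidean vectors of norm at least $\delta$, an open ball of radius $\delta$ contains at most $\binom m{\lfloor m/2\rfloor}$ of the $2^m$ signed sums. So $\|\Pi u\|^2<n^{-C_0}/4$ has probability at most $C/\sqrt m$ over the signs. Choose $m$ and then $M$ large.

*Case (iii).* We claim that $\det[u,Ku,\dots,K^{n-1}u]\ne0$ almost surely. Given the rows after the $n$th, this determinant is a polynomial in the upper $n\times n$ block $Z_0$ of $Z$. That block has a density, since $\lambda_n>0$. The homogeneous part of degree $n^2$ is

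$$\det Z_0\cdot\det[b',A_0b',\dots,A_0^{n-1}b'],\qquad A_0=Z_0Z_0^\top,\quad b'=(b_1,\dots,b_n)\ne0 .$$

It is nonzero when $A_0$ has distinct positive eigenvalues and no eigenvector orthogonal to $b'$. This proves the claim.

Consequently, the projection of $u$ on the lowest eigenspace of $K$ is almost surely nonzero. Let $\mathcal N_n$ be the event that its squared norm is below $s_n$, and choose $s_n$ so that $\mathbb P(\mathcal N_n)\le1/n$. Finally, $\lambda_{\min}(K)\le\operatorname{tr}K/n\le M\tau$ with conditional probability at least $1-1/M$. ∎

Now take any $T\gg\sqrt n\log(n/s_n)$. Fix $\epsilon\in(0,1/4)$, and put $\delta=\epsilon/\sqrt n$ and $x_0=M\tau$. By Lemma 8 and Markov's inequality, $M$ can be chosen so that also $\mathbb P(2\Xi/c_0>x_0\mid w_1)\le\epsilon$ on $\{\|w_1\|\le1\}$.

Intersect with the event $\{A_{11}\le1-2x_0-\delta\}$, and apply the central limit theorem to $A_{11}$. We find that

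$$\mu+x_0\le1-\delta\qquad\text{and}\qquad\int_{[0,x_0]}x\,d\nu_n\ge s_n \tag{19}$$

hold together with probability at least

$$(1-2\epsilon)\,\Phi\Big(-\frac{2M\bar r+\epsilon}{\sqrt{\operatorname{Var}(g^2)}}\Big)-o(1),\qquad\bar r=\limsup_n\frac r{\sqrt n}, \tag{20}$$

where $\Phi$ is the standard normal distribution function.

Set $\eta_0=2+\delta$. On (19), $\eta_0(\mu+x_0)\le2-\delta$, so $\eta_0\mu-1\le(1-\eta_0x_0)(1-\delta)$. Therefore

$$-\frac{L_n'(\eta_0)}T\ge(1-\eta_0x_0)^{2T-1}\big[s_n-\|b\|^2(1-\delta)^{2T-1}\big]>0 .$$

By convexity, $\eta_n>\eta_0$. Hence

$$2c_{n,T}\ge b_1^2(1+\delta)^{2T}-\|b\|^2\ge2n .$$

The limit in (20) is positive. When $\bar r=0$, it tends to $1/2$ as $\epsilon\downarrow0$. The bound on $a_{n,T}$ holds because both minima lie in $[0,\|b\|^2/2]$. ∎

### F.3. Proof of Theorem 1: necessity

If $r/n\not\to0$, apply Theorem 2(i) along a subsequence with $r\ge cn$. If $n/r^2\not\to0$, apply Theorem 2(iii) along a subsequence with $r=O(\sqrt n)$. Assumption 2 ensures that $\lambda_n>0$. ∎

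## Appendix G. Sign sketches

If $g^2$ is not constant, then Theorem 2(ii) applies to the model of Theorem 5. This proves necessity. From now on $g=\pm1$. Then

$$A_{kk}=\lambda_k,\qquad1\le\mu\le1+O_p(1/n),\qquad\|A-\Sigma\|+|\omega-1|=O_p(n^{-1/2}). \tag{21}$$

We treat three ranges of horizons.

### G.1. Fixed horizons

By (21), Lemma 11 applies with $\delta=n^{-1/2}$, so $c_{n,T}=O_p(1/n)$. Expanding the polynomial $p(x)=(1-\eta_\infty x)^{2T}$ around $\Sigma$ gives

$$2(L_n^*-L_\infty^*)=\sum_{j\ne k}b_jb_k\,p[\lambda_j,\lambda_k]A_{jk}+O_p(1/n).$$

The sum is an average of $n$ i.i.d. centered variables. Their variance is finite, and it is positive because $p[\lambda_j,\lambda_k]\to p'(0)\ne0$ as $j,k\to\infty$. The central limit theorem gives $a_{n,T}=\Theta_p(n^{-1/2})$, so transfer is fast.

### G.2. Horizons $1\ll T\ll n^\alpha$

Let $N=N(\gamma)\asymp T^{1/\alpha}$, and define

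$$S=\sum_k\frac{b_k^2\lambda_k}{(\lambda_k+\gamma)^2},\qquad V=\sqrt{\frac{S\gamma^{\rho+1}}n},\qquad G=\frac{\gamma NS}n,\qquad U=V+G .$$

Summing powers gives

$$S\asymp\sum_{\lambda_k\ge2\gamma}\frac{b_k^2}{\lambda_k}\gtrsim\gamma^{\rho-1},\qquad\sum_{\lambda_k\le\gamma}\lambda_k\asymp\gamma N,\qquad\sum_{\lambda_k\le\gamma}b_k^2\lambda_k\asymp\gamma^{\rho+1}. \tag{22}$$

**Lemma 16 (Second-order expansion)** *If $1\ll T\ll n^\alpha$, then $\sup_{\mathcal I}|R_n'-R'|=O_p(U)$ and $|R_n(2)-R(2)|=\Theta_p(U)$.*

**Proof** *The contour.* Choose $\varphi\in(0,\pi/2)$ with $2\cos\varphi=2-c_0/4$. Let $\Gamma$ be the boundary of

$$\{|z|<\gamma\}\cup\{|z|<\theta,\ |\arg z|<\varphi\}.$$

On $\mathcal A$, it encloses all eigenvalues of $A$ and $\Sigma$ except the top ones. On $\Gamma$, we have $|z-\lambda_k|\ge c(\gamma+\lambda_k)$. In the closed sector, $|1-\eta z|^2\le1-c|z|$ for $\eta\in\mathcal I$. So $p_\eta(z)=(1-\eta z)^{2T}$ satisfies

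$$\int_\Gamma\sup_{\eta\in\mathcal I}\big(|p_\eta(z)|+|\partial_\eta p_\eta(z)|\big)\,|dz|\le C\gamma. \tag{23}$$

Put $X=X_\gamma$, $J=(\Sigma+\gamma)(z-\Sigma)^{-1}$, $v=J(\Sigma+\gamma)^{-1/2}b$ and $y=Xv$. Then $\|J\|\le C$, and $\|X\|=o_p(1)$ by Lemma 7. The resolvent identity gives, whp and uniformly on $\Gamma$,

$$b^\top\big[(z-A)^{-1}-(z-\Sigma)^{-1}\big]b=v^\top Xv+y^\top Jy+O(\|X\|\|y\|^2). \tag{24}$$

Here $\top$ involves no complex conjugation. Integrating (24) against $p_\eta(z)\,dz/(2\pi i)$ gives $R_n(\eta)-R(\eta)$.

*The quadratic term.* The vector $y$ is an average of $n$ independent copies of a centered vector $Y$ with coordinates

$$Y_j=\sqrt{\frac{\lambda_j}{\lambda_j+\gamma}}\;g_j\sum_{k\ne j}g_ku_k,\qquad u=\Sigma^{1/2}(z-\Sigma)^{-1}b,\qquad\|u\|^2\le CS .$$

Khintchine's and Minkowski's inequalities give $\mathbb E\|Y\|^4\le CN^2S^2$. Orthogonality of the products $g_jg_k$, $j<k$, gives $\mathbb E|x^\top Y|^2\le CS\|x\|^2$ for fixed $x$. Hence $\mathbb E\|y\|^2\le CNS/n$. With $Y'$ an independent copy of $Y$,

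$$\operatorname{Var}(y^\top Jy)\le\frac{C\,\mathbb E\|Y\|^4}{n^3}+\frac{2\,\mathbb E|Y^\top JY'|^2}{n^2}\le C\Big(\frac{NS}n\Big)^2\Big(\frac1n+\frac1N\Big).$$

By (23), the last two terms of (24) contribute $O_p(G)$ to $\sup_{\mathcal I}|R_n'-R'|$. They contribute $m+o_p(G)$ to $R_n(2)-R(2)$, where $|m|\le CG$ and

$$m=\frac1{2\pi i}\oint_\Gamma\frac{p_2(z)}n\sum_{j\ne k}\frac{\lambda_j\lambda_kb_k^2}{(z-\lambda_j)(z-\lambda_k)^2}\,dz=\frac1n\sum_{j\ne k}\lambda_j\lambda_kb_k^2\,\frac{D_{f_2}(\lambda_j,\lambda_k)}{(\lambda_j-\lambda_k)^2}.$$

The terms with $j=1$ total $O(\gamma S/n)=o(G)$, by (23). All other terms are nonnegative: use convexity of $p_2$ when $k\ge2$, and $D_{f_2}(\lambda_j,1)=f_2(\lambda_j)$ when $k=1$. If $\lambda_j\le\gamma$ and $\lambda_k\ge2\gamma$, then $D_{f_2}(\lambda_j,\lambda_k)\ge c$, since $f_2\ge c$ and $f_2''\ge cT^2$ on $[0,2\gamma]$. Thus (22) gives $m\asymp G$.

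*The linear term.* Its contribution is $\Lambda(\eta)=\sum_{j\ne k}b_jb_kf_\eta[\lambda_j,\lambda_k]A_{jk}$, and

$$\mathbb E\Lambda(\eta)^2=\frac4n\sum_{j<k}b_j^2b_k^2\lambda_j\lambda_k\,f_\eta[\lambda_j,\lambda_k]^2 .$$

By (4) and the case split used for (12), each of $h=f_\eta,\partial_\eta f_\eta,\partial_\eta^2f_\eta$ satisfies

$$|h[x,x']|\le\frac{Ce^{-cTx'}}{x+\gamma}\qquad(x\ge x').$$

With (6), this shows that $\Lambda$, $\Lambda'$ and $\Lambda''$ have second moments at most $CV^2$. By (14), $\sup_{\mathcal I}|\Lambda'|=O_p(V)$. This proves the first claim.

If $\lambda_k\le\gamma$ and $\lambda_j\ge2\gamma$, then $f_2(\lambda_k)-f_2(\lambda_j)\ge e^{-4}-e^{-8}-o(1)$. So (22) gives $\mathbb E\Lambda(2)^2\asymp V^2$. The variable $\Lambda(2)$ is an average of i.i.d. quadratic Rademacher chaoses, whose kurtosis is bounded by Bonami's inequality [7]. By Lyapunov's theorem, it is asymptotically normal.

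Every subsequential limit of $(\Lambda(2)+m)/U$ is therefore either a nondegenerate normal variable or a positive constant. Neither has an atom at zero, which proves the second claim. ∎

Since $P\le C\gamma^\rho\le C\gamma S$, we have $P/\sqrt n\le CV$ and $P/n\le CG/N=o(U)$. By (21) and Lemma 16, Proposition 10 applies. It gives $a_{n,T}=\Theta_p(U)$ and $c_{n,T}=o_p(U)$.

### G.3. Horizons $T\ge cn^\alpha$

Here the expansion is unavailable, and we use the rank of the sketch instead.

**Lemma 17 (Rank saturation)** *If $T\ge cn^\alpha$, then $L_n^*-L_\infty^*\ge c'\gamma^\rho$ whp, for some $c'>0$.*

**Proof** By Lemma 9, there is a deterministic $\bar\eta\to2$ with $\eta_n\le\bar\eta$ whp. Let $h(x)=(1-\bar\eta x)_+^{2T}$ and $H=h(A)$. Then $2L_n^*\ge\nu_n(h)$ whp. Since $P\le C\gamma^\rho$ and $F(\eta_\infty)\le\gamma P$,

$$\nu(h)=R(\bar\eta)+O(e^{-cT})=2L_\infty^*+o(\gamma^\rho).$$

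Let $\Pi$ project onto $\ker A$. Because $A_{kk}=\lambda_k$ and $h$ is convex,

$$H_{kk}\ge h(\lambda_k)+\Pi_{kk}D_h(0,\lambda_k).$$

Set $k_1=\max(2n,\lceil T^{1/\alpha}\rceil)\asymp T^{1/\alpha}$. As $A$ has rank at most $n$, we have $\sum_{k_1<k\le2k_1}\Pi_{kk}\ge k_1/2$. For these $k$, $D_h(0,\lambda_k)\ge c$.

Let $k_0=\lfloor T^{1/\alpha}/\log^2T\rfloor$. The modes $k\le k_0$ contribute $o(\gamma^\rho)$ to $\nu(h)$. Thus, for every realization of the sketch,

$$\sum_{k>k_0}b_k^2H_{kk}\ge\nu(h)+c\gamma^\rho. \tag{25}$$

By sign symmetry, $\nu_n(h)$ has the law of $\langle x+y,H(x+y)\rangle$. Here $x$ and $y$ are the restrictions of $b$ to $k\le k_0$ and $k>k_0$, with independent random signs on the coordinates. Since $0\preceq H\preceq I$, given $H$ the variable $\langle y,Hy\rangle$ has mean equal to the left side of (25), and variance at most

$$2k_0^{-\beta}\sum_{k>k_0}b_k^2=o(\gamma^{2\rho}).$$

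The remaining terms vanish if $Hx=0$. Otherwise,

$$\langle x,Hx\rangle+2\langle Hx,y\rangle\ge-\frac{\langle Hx,y\rangle^2}{\langle x,Hx\rangle}.$$

Given $H$ and $x$, the last ratio has mean at most $k_0^{-\beta}=o(\gamma^\rho)$. Hence $\nu_n(h)\ge\nu(h)+c\gamma^\rho/2$ whp. ∎

Since $L_\infty^*\le C\gamma^\rho$, the lemma gives $L_n^*+\gamma^\rho\le Ca_{n,T}$ whp. Splitting the integral that defines $R_n'$ at $x=\sqrt\gamma$ gives

$$\gamma|R_n'(\eta_n)|\le C\sqrt\gamma\,L_n^*+Ce^{-c\sqrt T}.$$

Moreover, $Pb_{n,T}=o_p(\gamma^\rho)$ by Lemma 9. Inequality (9) now yields $c_{n,T}=o_p(a_{n,T})$. This completes the proof of Theorem 5. ∎

## Appendix H. Discussion on variants of the transfer criterion

Let $T\to\infty$.

**Search over $[1,2]$.** By (4), $|R_n'|+|R'|\le C$ on $\mathcal I$, whereas $F'(2)\to\infty$. So (7) gives $\eta_\infty<2$ and $\mu\eta_n<2$ whp. In our positive results $\mu\ge1$ whp, so restricting the search to $[1,2]$ changes nothing. On the failure event (19), the restricted minimizer is $2$. Its transfer gap is at least $b_1^2/2-o(1)$ and its loss gap is bounded, so transfer is still not fast.

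**Finite target widths.** Under (2), the transferred learning rate is also stable for a Gaussian model of any width $m\gg n$ on the same data. Indeed, (3) at width $m$ gives $\|A_m\|\le1+O_p(r/m+m^{-1/2})=1+o_p(\tau)$. Hence $\eta_n\|A_m\|\le\eta_n\mu<2$ whp.

**Relative loss.** The loss gap is a generous benchmark once the proxy has saturated. For $\rho<1$, a stronger statement holds both for the sign sketch in Theorem 5 and for the Gaussian sketch in Example 2 under (2). There (9) gives $c_{n,T}\le C/T+o_p(T^{-\rho})$, while $L^*_{\infty,T}\asymp T^{-\rho}$ by (6). Therefore

$$\frac{L_{\infty,T}(\eta_{n,T})}{L^*_{\infty,T}}\xrightarrow{\ P\ }1,$$

however quickly $T$ grows.
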